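# Optimal Rates for Common Fixed Points of Nonexpansive Mappings in Self-Similar Banach Spaces and a Characterization of Superreflexivity with Applications

Claude

*Autonomous unpublished manuscript*

We study how well any algorithm can approximate a common fixed point of nonexpansive mappings in a Banach space $X$ by evaluating them at $N$ points. A common fixed point is assumed to lie within distance one of the starting point. The residual is the diameter of the set formed by a point and its images, and the worst case is taken over the mappings and their closed convex domain. If $X$ is self-similar, meaning that $\ell_q(X)$ is finitely representable in $X$ for some finite $q$, we show that the optimal residual is within a factor of two of the inverse modulus of convexity at $1/N$. In infinite-dimensional $L^q$ spaces with $2\le q<\infty$, it is exactly $2N^{-1/q}$. In every nonsuperreflexive space, it is at least one for all $N$. Consequently, a Banach space is superreflexive if and only if the optimal residual tends to zero for some equivalent norm. The lower bounds hold for two mappings and randomized algorithms. As an application, a hybrid projection method for common solutions of generalized mixed equilibrium problems, variational inequalities, and fixed point problems is exactly optimal for this residual in infinite-dimensional Hilbert space.

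## 1. Introduction

Let $X\ne\{0\}$ be a real Banach space with closed unit ball $B_X$, and let $C\subset X$ be nonempty, closed, and convex. Consider a finite or infinite family $\{T_i\}_{i\in\Lambda}$ of self-mappings of $C$ that are *nonexpansive*, that is, 1-Lipschitz. The *common fixed point problem* asks for a point of

$$\Theta=\{x\in C: T_ix=x \text{ for all } i\in\Lambda\}. \tag{1.1}$$

Many systems of problems have this form. In a Hilbert space, if $A$ is inverse-strongly monotone and $\lambda>0$ is small, then $P_C(I-\lambda A)$ is nonexpansive. Its fixed points are the solutions of the *variational inequality* $\langle Ax,y-x\rangle\ge0$, $y\in C$. Replacing $P_C$ by a resolvent gives the *generalized mixed equilibrium problem*

$$F(x,y)+\langle Ax,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad \forall y\in C. \tag{1.2}$$

We measure the quality of an approximate solution of (1.1) by

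$$r(x)=\sup_{i}\|x-T_ix\|,\qquad \rho(x)=\operatorname{diam}\big(\{x\}\cup\{T_ix:i\in\Lambda\}\big). \tag{1.3}$$

These residuals satisfy $r\le\rho\le2r$, and they agree for a single mapping. We mostly use $\rho$, because it leads to exact formulas.

In 2008, Takahashi, Takeuchi, and Kubota [1] introduced the shrinking projection method in Hilbert space. For (1.1), its simplest version starts from $C_1=C$ and $x_1=x_0\in C$ and sets

$$\begin{gathered}
C_{n+1}=\{z\in C_n:\|T_ix_n-z\|\le\|x_n-z\|\text{ for all } i\in\Lambda\},\\
x_{n+1}=P_{C_{n+1}}x_0 .
\end{gathered} \tag{1.4}$$

In 2011, Jitpeera, Witthayarat, and Kumam [2] proved strong convergence of a method of this type for two problems (1.2), two variational inequalities, and infinitely many nonexpansive mappings. Each of their steps evaluates the whole infinite family at one point. They gave no rate of convergence.

In Banach spaces, work on (1.1) usually assumes that the norm is strictly or uniformly convex. Bruck [3] used strict convexity to replace a countable family by a convex combination of its members. Khan and Kohlenbach [4] used uniform convexity to obtain explicit residual bounds for a particular iteration.

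For one mapping, no such assumption is needed. Ishikawa [5] showed that the residuals of bounded averaged iterations tend to zero in every Banach space, and Halpern's iteration achieves $O(1/N)$ in every norm [6, 7]. In Hilbert space, with a fixed point at distance at most one, the bound is $2/N$ [8]. Park and Ryu [9] proved that no deterministic algorithm improves it. See [10, 11] for recent developments and [12] for zeros of finite sums.

Two questions remain for (1.1). How fast can a common solution be approximated by any method whatever? Is convexity of the norm required by the problem itself, or only by the known methods?

To state our answers, suppose that $\Theta$ contains a point within distance one of $x_0$. Let $\mathcal D_N(X)$ be the optimal worst-case value of $\rho$ for deterministic algorithms that evaluate an arbitrary family at $N$ points. Let $\mathcal R_N(X)\le \mathcal D_N(X)$ be the corresponding value for randomized algorithms and only two mappings. In both cases the worst case includes the choice of $C$. Define the inverse modulus of convexity by

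$$\omega_X(s)=\sup\left\{\|a-b\|: a,b\in B_X,\ \left\|\frac{a+b}2\right\|\ge1-s\right\},\quad 0\le s\le1. \tag{1.5}$$

We prove the following results.

**(A)** If $X$ is self-similar in the sense of Section 2, then for every $N$,

$$\tfrac12\,\omega_X(1/N)\le\mathcal R_N(X)\le\mathcal D_N(X)\le\omega_X(1/N). \tag{1.6}$$

This class contains the usual Lebesgue, Sobolev, and Schatten spaces, and $L^q(0,1;Y)$ for every nonzero Banach space $Y$.

**(B)** In an infinite-dimensional $L^q$ space with $2\le q<\infty$, both quantities equal $2N^{-1/q}$. In Hilbert space, (1.4) attains this value.

**(C)** If $X$ is any nonsuperreflexive Banach space, then $\mathcal R_N(X)\ge1$ for every $N$. Hence $X$ is superreflexive if and only if (1.1) admits a uniform rate tending to zero for some equivalent norm.

Thus one mapping always admits the rate $1/N$, whereas the rate for two mappings depends on the geometry of the space and may fail to exist.

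Our upper bounds use the familiar averaging argument. The main contribution is the two lower bound constructions, which we have not found in the literature. Chains that disclose one link per evaluation go back to Nemirovsky and Yudin [13], and the use of thresholds and random directions against randomized algorithms is taken from [14, 15]. For (C) we use the subadditive sequences of Brunel and Sucheston [16], which were applied to metric embeddings in [17]. An analogous connection between Banach space geometry and online convex optimization appears in [18].

## 2. Preliminaries

Given $C$ and $x_0\in C$, call a family of nonexpansive self-mappings of $C$ *admissible* if it has a common fixed point $p$ with $\|x_0-p\|\le1$. Other radii are obtained by scaling.

An *$N$-step algorithm* knows $X$, $C$, $x_0$, and $\Lambda$. It chooses $x_1,\dots,x_N\in C$ in succession and receives $(T_ix_k)_{i\in\Lambda}$ after choosing $x_k$. Each choice is an arbitrary function of the earlier answers, so there is no restriction on memory, arithmetic, or linear spans. The error is $\min_{1\le k\le N}\rho(x_k)$. An output that has not been evaluated is counted as one further step. A *randomized* algorithm also depends on a random seed, and we assume its error is measurable. We set

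$$\begin{aligned}
\mathcal D_N(X)&=\sup_{C,x_0,\Lambda}\ \inf_{\text{deterministic}}\ \sup_{\text{admissible families}}\ \min_{1\le k\le N}\rho(x_k),\\
\mathcal R_N(X)&=\sup_{C,x_0}\ \inf_{\text{randomized}}\ \sup_{\text{admissible pairs}}\ \mathbb E\min_{1\le k\le N}\rho(x_k).
\end{aligned} \tag{2.1}$$

Clearly $\mathcal R_N(X)\le\mathcal D_N(X)\le2$.

The *modulus of convexity* $\delta_X(\varepsilon)$ is the infimum of $1-\|(a+b)/2\|$ over $a,b\in B_X$ with $\|a-b\|\ge\varepsilon$. The *characteristic of convexity* is $\varepsilon_0(X)=\sup\{\varepsilon:\delta_X(\varepsilon)=0\}$; see [19]. The definitions give $\varepsilon_0(X)=\lim_{s\downarrow0}\omega_X(s)$. The space is *uniformly convex* when this number is zero.

A normed space $Y$ is *finitely representable* in $X$ if each finite-dimensional subspace of $Y$ embeds linearly into $X$ with distortion arbitrarily close to one. The space $X$ is *superreflexive* if every Banach space finitely representable in it is reflexive. This property is unchanged by equivalent renorming.

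We call $X$ *self-similar* if $\ell_q(X)$ is finitely representable in $X$ for some $q\in[1,\infty)$. The following spaces are self-similar.

1. The spaces $\ell_q(Y)$ and $L^q(0,1;Y)$, and the Schatten class $S_q$, for $1\le q<\infty$. Each contains its own $\ell_q$-sum isometrically.
2. Every closed subspace of a space $L^q(\mu)$, $1\le q<\infty$, that contains $\ell_q$ isometrically. Indeed, every $L^q$ space is finitely representable in $\ell_q$. This covers infinite-dimensional Hilbert and $L^q$ spaces, and Sobolev spaces with their usual norms.
3. The spaces $c_0$, $C[0,1]$, and $L^\infty(0,1;Y)$, in which every normed space is finitely representable.

**Lemma 2.1.** *Let $s\in[0,1]$. If $\|a\|,\|b\|\le d\le1$ and $\|(a+b)/2\|\ge d-s$, then $\|a-b\|\le\omega_X(s)$. Moreover, $\omega_X(s)\ge2s$.*

*Proof.* Choose a unit vector $w$ such that $a+b$ is a nonnegative multiple of $w$. The points $a+(1-d)w$ and $b+(1-d)w$ lie in $B_X$, and their midpoint has norm at least $1-s$. This proves the first assertion. For the second, use the pair $w$, $(1-2s)w$. □

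**Lemma 2.2** (see [20, 21]). *In $L^q(\mu)$ and in $S_q$,*

$$\begin{aligned}
\|u\|^q+\|v\|^q&\le\max_\pm\|u\pm v\|^q &&(2\le q<\infty),\\
\|u\|^2+(q-1)\|v\|^2&\le\max_\pm\|u\pm v\|^2 &&(1<q\le2).
\end{aligned} \tag{2.2}$$

**Lemma 2.3** (see [22]). *Let $X$ be infinite-dimensional, and let $q_X\in[2,\infty]$ be the infimum of its Rademacher cotypes. Then $\ell_{q_X}$ is finitely representable in $X$.*

**Lemma 2.4** (see [23]). *Every superreflexive space has an equivalent norm whose modulus of convexity is at least $c\varepsilon^q$, for some $c>0$ and $q\in[2,\infty)$.*

Let $c_{00}$ be the space of finitely supported real sequences, with unit vectors $\chi_1,\chi_2,\dots$.

**Lemma 2.5** (see [16] and [17, Section 2]). *If $X$ is not superreflexive, then $c_{00}$ has a norm for which it is finitely representable in $X$ and the following hold:*

1. *$\|\sum_i\alpha_i\chi_{t_i}\|=\|\sum_i\alpha_i\chi_i\|$ whenever $t_1<t_2<\cdots$;*
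2. *the norm does not increase when two neighboring coefficients $\alpha_k,\alpha_{k+1}$ are replaced by $\alpha_k+\alpha_{k+1},0$.*

The last lemma puts the usual randomized chain argument into the form that we need.

**Lemma 2.6.** *Let $Z$ be a finite-dimensional normed space that is finitely representable in $X$. Let $K\subset Z$ be closed and convex, and let $z_0\in K$. Let $\sigma_1,\dots,\sigma_n$, where $n\ge N$, be independent random variables with finitely many values, and let $T_+,T_-:K\to K$ depend on them. Suppose that there are constants $\lambda\in(0,1)$ and $R,\Delta,\beta>0$ with the following properties.*

*(H1) The mappings $T_\pm$ are $\lambda$-Lipschitz and have a common fixed point within distance $R$ of $z_0$.*

*(H2) For each $k\le N$ there is a function $G_k(x;\sigma_1,\dots,\sigma_k)$ with values in $K\times K$ such that, for every $x\in K$ and every value of $(\sigma_1,\dots,\sigma_{k-1})$, the event*

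$$(T_+x,T_-x)=G_k(x;\sigma_1,\dots,\sigma_k),\qquad \|T_+x-T_-x\|\ge\Delta \tag{2.3}$$

*has conditional probability at least $1-\beta$.*

*Then $\mathcal R_N(X)\ge(1-N\beta)\Delta/R$.*

*Proof.* Take a deterministic algorithm on $K$, extended arbitrarily to histories on which it is not defined. Simulate it by answering its $k$th query with $G_k$. The $k$th simulated query depends only on $\sigma_1,\dots,\sigma_{k-1}$. By (H2) and a union bound, with probability at least $1-N\beta$, (2.3) holds at the $k$th simulated query for every $k\le N$.

On this event, induction shows that the simulated and true runs coincide, so the error is at least $\Delta$. For a randomized algorithm, apply this to each seed and average. Some value of $(\sigma_1,\dots,\sigma_n)$ then gives expected error at least $(1-N\beta)\Delta$.

Now fix $\kappa\in(\lambda,1)$ and choose a linear map $J:Z\to X$ with

$$\kappa\|z\|/R\le\|Jz\|\le\|z\|/R .$$

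The mappings $JT_\pm J^{-1}$ on $J(K)$ are $(\lambda/\kappa)$-Lipschitz, and they form an admissible pair for the starting point $Jz_0$. Therefore $\mathcal R_N(X)\ge\kappa(1-N\beta)\Delta/R$. Let $\kappa\uparrow1$. □

## 3. Main Results

We first identify the optimal rate in self-similar spaces, and then turn to arbitrary nonsuperreflexive spaces.

**Theorem 3.1.** *Let $X$ be a nonzero Banach space, and let $N\ge1$.*

*(i) We have $\mathcal D_N(X)\le\omega_X(1/N)$.*

*(ii) Let $1\le q<\infty$, and let $Y$ be a nonzero Banach space such that $\ell_q(Y)$ is finitely representable in $X$. Then, for all $a,b\in B_Y$,*

$$\mathcal R_N(X)\ge\|a-b\|\left[1+(N-1)\left(1-\left\|\frac{a+b}{2}\right\|^q\right)\right]^{-1/q}. \tag{3.1}$$

*(iii) If $X$ is self-similar, then (1.6) holds, and*

$$\lim_{N\to\infty}\mathcal R_N(X)=\lim_{N\to\infty}\mathcal D_N(X)=\varepsilon_0(X). \tag{3.2}$$

*In particular, a self-similar space admits a uniform rate tending to zero if and only if it is uniformly convex.*

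*Proof.* The proof has five steps.

*Step 1. We prove (i).* Fix $\kappa\in(0,1)$ and put $x_1=x_0$. Given $x_k$, choose $y_k,z_k$ in the bounded set $\{x_k\}\cup\{T_ix_k:i\in\Lambda\}$ and define $x_{k+1}$ so that

$$\|y_k-z_k\|\ge\kappa\rho(x_k),\qquad x_{k+1}=\frac{y_k+z_k}2. \tag{3.3}$$

Let $p\in\Theta$ satisfy $\|x_0-p\|\le1$, and put $d_k=\|x_k-p\|$. Both $y_k$ and $z_k$ are within $d_k$ of $p$. Hence $1\ge d_1\ge d_2\ge\cdots\ge0$, and $d_k-d_{k+1}\le1/N$ for some $k\le N$. Lemma 2.1, applied to $y_k-p$ and $z_k-p$, gives $\kappa\rho(x_k)\le\omega_X(1/N)$. Letting $\kappa\uparrow1$ proves (i).

*Step 2. We construct the mappings for (ii).* Put

$$u=\frac{a+b}2,\qquad v=\frac{a-b}2,\qquad \gamma=\|u\|.$$

The right side of (3.1) is continuous in $(a,b)$, so we may assume that $a\ne b$ and $0<\gamma<1$. Choose $f\in Y^*$ with $\|f\|=1$ and $f(u)=\gamma$. Fix $\lambda\in(0,1)$ and integers $n>N$ and $M\ge1$. Set

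$$(u_j,v_j)=\begin{cases}(u/\gamma,\,0),&1\le j\le N,\\ (u,\,v),&N<j\le n.\end{cases} \tag{3.4}$$

Then $\|u_j\pm v_j\|\le1$ and $f(u_j)=\|u_j\|$ for every $j$. Define positive numbers by

$$c_0=1,\qquad h_j=c_{j-1}\|u_j\|,\qquad c_j=\lambda^2h_j\quad(1\le j\le n). \tag{3.5}$$

Let $Z$ consist of the arrays $x=(x_{jl})$, $1\le j\le n$, $1\le l\le M$, with entries in $\operatorname{span}\{a,b\}$ and norm

$$\|x\|^q=\sum_{j=1}^n\frac1M\sum_{l=1}^M\|x_{jl}\|^q. \tag{3.6}$$

This space is isometric to a subspace of $\ell_q(Y)$. We take $K=Z$ and $z_0=0$.

Let $\sigma_{jl}$ be independent uniform signs, and write $\sigma_j=(\sigma_{jl})_{l\le M}$. For a real number $t$, let $[t]_h$ be the nearest point of $[-h,h]$. Put $t_0(x)=1$, and for $1\le j\le n$ put

$$t_j(x)=\lambda\left(\frac1M\sum_{l=1}^M\sigma_{jl}\,[f(x_{jl})]_{h_j}-(1-\lambda)h_j\right)^{+}. \tag{3.7}$$

The two mappings are

$$(T_\pm x)_{jl}=t_{j-1}(x)\,\sigma_{jl}u_j\ \pm\ \big(c_{j-1}-t_{j-1}(x)\big)v_j. \tag{3.8}$$

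The first term discloses the signs of row $j$ only when $x$ is correlated with the signs of row $j-1$. Until then, the second term keeps the two images apart without disclosing any signs.

*Step 3. We verify (H1).* Truncation and taking the positive part are 1-Lipschitz. By Jensen's inequality,

$$|t_j(x)-t_j(y)|^q\le\frac{\lambda^q}{M}\sum_{l=1}^M\|x_{jl}-y_{jl}\|^q\quad(1\le j\le n). \tag{3.9}$$

Also,

$$(T_\pm x-T_\pm y)_{jl}=\big(t_{j-1}(x)-t_{j-1}(y)\big)(\sigma_{jl}u_j\mp v_j), \tag{3.10}$$

and the last factor has norm at most one. Summing $q$th powers gives $\|T_\pm x-T_\pm y\|\le\lambda\|x-y\|$.

Define $p_{jl}=c_{j-1}\sigma_{jl}u_j$. Then $f(p_{jl})=\sigma_{jl}h_j$, so $t_j(p)=\lambda^2h_j=c_j$ for $j\ge1$. We also have $t_0(p)=c_0$. It follows from (3.8) that $T_\pm p=p$. Thus (H1) holds with

$$R^q=\|p\|^q=\sum_{j=1}^nh_j^q. \tag{3.11}$$

*Step 4. We verify (H2) and prove (ii).* For $k\le N$, let $G_k$ be given by (3.8) with $t_j$ replaced by zero for all $j\ge k$. It depends only on $x$ and $\sigma_1,\dots,\sigma_k$.

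For fixed $x$ and $j\ge1$, the variable $t_j(x)$ depends only on $\sigma_j$, and Hoeffding's inequality gives

$$\mathbb P\big(t_j(x)>0\big)\le\exp\big(-M(1-\lambda)^2/2\big). \tag{3.12}$$

Put $\beta=n\exp(-M(1-\lambda)^2/2)$. Conditionally on $\sigma_1,\dots,\sigma_{k-1}$, with probability at least $1-\beta$, we have $t_j(x)=0$ for all $j\ge k$. On this event, $G_k$ is the true answer. Since $k\le N$, we also have

$$\|T_+x-T_-x\|^q=\|a-b\|^q\sum_{j=N}^{n-1}c_j^q=:\Delta^q. \tag{3.13}$$

This proves (H2).

Neither $R$ nor $\Delta$ depends on $M$. Applying Lemma 2.6 and letting $M\to\infty$ gives $\mathcal R_N(X)\ge\Delta/R$.

As $\lambda\uparrow1$, both $c_j$ and $h_j$ tend to $1$ for $j\le N$, and to $\gamma^{j-N}$ for $j>N$. Letting first $\lambda\uparrow1$ and then $n\to\infty$, we obtain

$$R^q\longrightarrow N-1+\frac1{1-\gamma^q},\qquad \Delta^q\longrightarrow\frac{\|a-b\|^q}{1-\gamma^q}. \tag{3.14}$$

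Taking the quotient proves (3.1).

*Step 5. We prove (iii).* Take $Y=X$ in (ii). If $\gamma\ge1-s$, then Bernoulli's inequality gives

$$1+(N-1)(1-\gamma^q)\le1+q(N-1)s\le\big(1+(N-1)s\big)^q .$$

Consequently,

$$\mathcal R_N(X)\ge\frac{\omega_X(s)}{1+(N-1)s},\quad 0<s\le1. \tag{3.15}$$

The choice $s=1/N$, together with (i), proves (1.6). Letting $s\downarrow0$ instead gives $\mathcal R_N(X)\ge\varepsilon_0(X)$. Since $\omega_X(1/N)\to\varepsilon_0(X)$, (3.2) follows. □

Theorem 3.1 gives explicit values in the classical spaces.

**Corollary 3.2.** *Let $X$ be $S_q$, or a closed subspace of some $L^q(\mu)$ that contains $\ell_q$ isometrically. If $2\le q<\infty$, then*

$$\mathcal R_N(X)=\mathcal D_N(X)=2N^{-1/q}. \tag{3.16}$$

*If $1<q<2$, then*

$$\tau\le\mathcal R_N(X)\le\mathcal D_N(X)\le2\tau,\qquad \tau=\min\left\{1,\frac1{\sqrt{(q-1)N}}\right\}. \tag{3.17}$$

*Proof.* Let $q\ge2$. For the iteration (3.3), Lemma 2.2 gives

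$$d_{k+1}^q+\big(\kappa\rho(x_k)/2\big)^q\le d_k^q.$$

Summing and letting $\kappa\uparrow1$ yields $\mathcal D_N(X)\le2N^{-1/q}$. The matching lower bound is (3.1) with $Y=\mathbb R$, $a=1$, and $b=-1$.

Let $1<q<2$. The upper bound follows in the same way from the second inequality in (2.2). For the lower bound, the even binomial coefficients $\binom q{2k}$ are nonnegative, so

$$\frac{(1+\tau)^q+(1-\tau)^q}{2}\le1+(2^{q-1}-1)\tau^2\le1+(q-1)\tau^2=:m .$$

The space $X$ contains the $L^q$ space of two equally likely points. In that space,

$$a=\frac{(1+\tau,\,1-\tau)}m,\qquad b=\frac{(1-\tau,\,1+\tau)}m$$

lie in the unit ball. Their distance is $2\tau/m$, and their midpoint has norm $1/m$. By (3.15) with $s=1-1/m$,

$$\mathcal R_N(X)\ge\frac{2\tau}{1+N(q-1)\tau^2}\ge\tau. \qquad\square$$

**Corollary 3.3.** *For every infinite-dimensional Banach space $X$,*

$$\mathcal R_N(X)\ge2N^{-1/q_X}\ge\frac2{\sqrt N}. \tag{3.18}$$

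*If $\ell_1$ is finitely representable in $X$, then $\mathcal R_N(X)=\mathcal D_N(X)=2$ for all $N$.*

*Proof.* For the last assertion, apply (3.1) with $q=1$ to the two coordinate vectors of $Y=\ell_1^2$. This also proves (3.18) when $q_X=\infty$, because every normed space is finitely representable in $\ell_\infty$. When $q_X<\infty$, use Lemma 2.3 and (3.1) with $Y=\mathbb R$, $a=1$, and $b=-1$. □

Thus no infinite-dimensional space is easier than Hilbert space. In $L^1(0,1)$, $C[0,1]$, and the trace class, no fixed number of evaluations improves the trivial bound $\rho(x_0)\le2$.

The next theorem assumes no self-similarity. It needs a different construction, since a nonsuperreflexive space can have nontrivial type and finite cotype.

**Theorem 3.4.** *If $X$ is not superreflexive, then $\mathcal R_N(X)\ge1$ for every $N\ge1$. This holds even if the domains in (2.1) are restricted to finite-dimensional simplices.*

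*Proof.* Give $c_{00}$ the norm of Lemma 2.5, scaled so that $\|\chi_1-\chi_2\|=1$. A *probability vector* is a nonnegative element of $c_{00}$ whose coefficients sum to one. We write $x(Q)$ for the sum of the coefficients of $x$ over a set $Q$. The proof has four steps.

*Step 1. We record three estimates.* A nondecreasing map $\pi:\mathbb N\to\mathbb N$ acts linearly on $c_{00}$ by $\pi\chi_t=\chi_{\pi(t)}$. Its fibers are intervals. Merging the coefficients in each fiber and then using property (1) of Lemma 2.5, we get

$$\|\pi x\|\le\|x\|. \tag{3.19}$$

The difference of two probability vectors is a convex combination of vectors $\chi_s-\chi_t$. Hence

$$\|x-y\|\le1\quad\text{for probability vectors } x,y. \tag{3.20}$$

Define

$$d=\inf\big\{\|\nu-\chi_t\|: t\in\mathbb N,\ \nu\text{ a probability vector},\ \nu(\{t\})=0\big\}. \tag{3.21}$$

Such a vector $\nu$ has mass $m\ge1/2$ on one side of $t$. Collapse that side to one point and its complement to another. This takes $\nu-\chi_t$ to $\pm m(\chi_1-\chi_2)$, so $1/2\le d\le1$.

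For any probability vector $x\neq\chi_t$, we can write $x-\chi_t=(1-x(\{t\}))(\nu-\chi_t)$ with $\nu$ as in (3.21). Therefore every probability vector $x$ satisfies

$$\|x-\chi_t\|\ge d-x(\{t\}). \tag{3.22}$$

*Step 2. We find two distant points that are both almost as close as possible to a hidden vertex.* Fix $\eta>0$ with $4\eta(2^N-1)<1$, and put $L=d+\eta$. Choose $\nu$ and $t$ in (3.21) such that

$$R:=\|\nu-\chi_t\|<L.$$

Let $m_0$ be the size of the support of $\nu$, and let $M\ge2$ be an integer. Take five consecutive intervals of positive integers

$$B^-<A^-<Q_0<A^+<B^+,$$

where $Q_0$ has $M^{N+1}$ elements and each of the others has $m_0$ elements. Let $K$ be the simplex of probability vectors supported on their union, and let $Z=\operatorname{span}K$.

Form $a\in K$ by placing the nonzero coefficients of $\nu$ to the left of $t$ in $A^-$, and those to the right in $A^+$, preserving their order. Form $b\in K$ in the same way using $B^-$ and $B^+$. Property (1) of Lemma 2.5 gives

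$$\|a-\chi_i\|=\|b-\chi_i\|=R,\quad \forall i\in Q_0. \tag{3.23}$$

Collapsing $A^-\cup Q_0\cup A^+$ to a point $i\in Q_0$ takes $a-b$ to $\chi_i-b$. By (3.19),

$$\|a-b\|\ge R. \tag{3.24}$$

*Step 3. We construct the mappings and verify (H1).* Let $\sigma_1,\dots,\sigma_{N+1}$ be independent and uniform on $\{1,\dots,M\}$. For $1\le j\le N+1$, divide $Q_{j-1}$ into $M$ equal intervals, and let $Q_j$ be the one numbered $\sigma_j$. Put $i_j=\min Q_j$. Let $\pi_j$ send $Q_j$ to $i_j$ and fix all other integers.

Set

$$\theta_k=4\eta(2^k-1)\quad(0\le k\le N),\qquad \theta_{N+1}=1. \tag{3.25}$$

Let $g:[0,1]\to Z$ be the continuous path with $g(0)=0$ and derivative $\chi_{i_j}$ on $(\theta_{j-1},\theta_j)$. Put $p=g(1)$ and

$$\Gamma_+(\theta)=g(\theta)+(1-\theta)a,\qquad \Gamma_-(\theta)=g(\theta)+(1-\theta)b. \tag{3.26}$$

Both paths lie in $K$ and end at $p$. By (3.23), they are $R$-Lipschitz. In particular, $\|a-p\|\le R$.

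For $x\in K$ and $1\le j,k\le N+1$, define

$$\begin{gathered}
\phi_j(x)=1-\frac{\|\pi_j(x-p)\|}{L},\\
\Phi_k(x)=\max\Big\{0,\ \max_{1\le j\le k}\min\{\theta_j,\phi_j(x)\}\Big\},\\
T_\pm x=\Gamma_\pm\big(\Phi_{N+1}(x)\big).
\end{gathered} \tag{3.27}$$

By (3.19), each $\phi_j$ is $(1/L)$-Lipschitz, and hence so is $\Phi_k:K\to[0,\theta_k]$. Thus $T_\pm$ are $(R/L)$-Lipschitz. Since $\phi_{N+1}(p)=\theta_{N+1}=1$, we have $\Phi_{N+1}(p)=1$ and $T_\pm p=p$. This proves (H1) with $z_0=a$ and $\lambda=R/L<1$.

*Step 4. We verify (H2).* Fix $k\le N$. All the points $i_j$ with $j\ge k$ belong to $Q_k$, so

$$\pi_kp=\pi_kg(\theta_{k-1})+(1-\theta_{k-1})\chi_{i_k}. \tag{3.28}$$

It follows that $\phi_k$ depends only on $\sigma_1,\dots,\sigma_k$. The same is then true of $\Phi_k$, and it is also true of the restrictions of $\Gamma_\pm$ to $[0,\theta_k]$. We may therefore take

$$G_k(x;\sigma_1,\dots,\sigma_k)=\big(\Gamma_+(\Phi_k(x)),\ \Gamma_-(\Phi_k(x))\big).$$

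Fix $x\in K$ and $\sigma_1,\dots,\sigma_{k-1}$. The $M$ possible intervals $Q_k$ are disjoint. Hence $x(Q_k)\le\eta$ with probability at least $1-1/(M\eta)$. Suppose that this event occurs.

By (3.22), $\|\pi_kx-\chi_{i_k}\|\ge d-\eta$. By (3.28) and (3.20), $\|\pi_kp-\chi_{i_k}\|\le\theta_{k-1}$. Since $L\ge1/2$,

$$\phi_k(x)\le1-\frac{d-\eta-\theta_{k-1}}{L}=\frac{2\eta+\theta_{k-1}}L\le4\eta+2\theta_{k-1}=\theta_k. \tag{3.29}$$

For $j>k$ we have $\pi_k\pi_j=\pi_k$, so (3.19) gives $\phi_j(x)\le\phi_k(x)$. Together with (3.29), this yields

$$\min\{\theta_j,\phi_j(x)\}\le\phi_k(x)=\min\{\theta_k,\phi_k(x)\}.$$

Thus $\Phi_{N+1}(x)=\Phi_k(x)\le\theta_N$, and $G_k$ is the true answer. Moreover, by (3.26) and (3.24),

$$\|T_+x-T_-x\|=\big(1-\Phi_k(x)\big)\|a-b\|\ge(1-\theta_N)R. \tag{3.30}$$

This proves (H2) with $\beta=1/(M\eta)$ and $\Delta=(1-\theta_N)R$. Lemma 2.6 now gives

$$\mathcal R_N(X)\ge\left(1-\frac N{M\eta}\right)\big(1-4\eta(2^N-1)\big).$$

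Letting $M\to\infty$ and then $\eta\downarrow0$ finishes the proof. □

**Corollary 3.5.** *For a nonzero Banach space $X$, the following are equivalent.*

*(i) $X$ is superreflexive.*

*(ii) For some equivalent norm and some $q<\infty$, we have $\mathcal D_N=O(N^{-1/q})$.*

*(iii) For some equivalent norm, $\mathcal D_N\to0$.*

*(iv) For some equivalent norm and some $N$, we have $\mathcal R_N<1$.*

*Proof.* The norm of Lemma 2.4 satisfies $\omega(s)\le(s/c)^{1/q}$, so (i) implies (ii) by Theorem 3.1(i). Clearly (ii) implies (iii), and (iii) implies (iv). Finally, (iv) implies (i) by Theorem 3.4 and the invariance of superreflexivity under renorming. □

*Remark 3.6.* If $X$ is $\ell_q(Y)$ or $L^q(0,1;Y)$, then (3.1) holds with the single domain $C=X$. To see this, let the entries in (3.6) range over all of $Y$, which does not affect the estimates. The resulting space $Z$ is isometric to the range of a norm-one linear projection $P$ on $X$, and we use the mappings $T_\pm P$, suitably scaled. The same argument gives the lower bound $2/\sqrt N$ with $C=X$ in every infinite-dimensional Hilbert space.

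*Remark 3.7.* All the lower bounds in this section remain valid if the algorithm may evaluate any fixed finite number $m$ of points in each step. In Lemma 2.6 this only replaces $N\beta$ by $mN\beta$, and $\beta$ tends to zero in both constructions.

*Remark 3.8.* The domain in Theorem 3.4 depends on $N$, and we do not know whether it can always be replaced by $X$. We also do not determine the optimal rate for an arbitrary norm that is not self-similar. Some hypothesis is necessary for (1.6), since a grid search gives $\mathcal D_N\to0$ in every finite-dimensional space.

## 4. Some Applications

### 4.1. Generalized Mixed Equilibrium Problems and Variational Inequalities

Let $C$ be a nonempty closed convex subset of a Hilbert space $H$. Consider the problem of [2], whose solution set is

$$\Theta=\bigcap_{i=1}^\infty F(T_i)\cap\mathrm{GMEP}(F_1,\varphi_1,A)\cap\mathrm{GMEP}(F_2,\varphi_2,B)\cap\mathrm{VI}(C,D)\cap\mathrm{VI}(C,E). \tag{4.1}$$

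Here $F(T_i)$ is the fixed point set of a nonexpansive mapping $T_i:C\to C$, GMEP denotes the solution set of (1.2), and VI that of the variational inequality. We assume that $A,B,D,E$ are inverse-strongly monotone and that $(F_j,\varphi_j)$ satisfy the hypotheses of [2, Lemma 2.3]. The resolvents $T_\lambda^{(F_j,\varphi_j)}:H\to C$ are then firmly nonexpansive.

Fix $\lambda>0$ smaller than twice each of the four inverse-strong monotonicity constants. Then $\Theta$ is the common fixed point set of the nonexpansive family

$$T_\lambda^{(F_1,\varphi_1)}(I-\lambda A),\quad T_\lambda^{(F_2,\varphi_2)}(I-\lambda B),\quad P_C(I-\lambda D),\quad P_C(I-\lambda E),\quad T_1,T_2,\dots. \tag{4.2}$$

We apply (1.4) to this family. This is a simplified form of the scheme in [2], with a separate cut for each mapping and no anchoring term inside the cuts. Its convergence proof is standard. The point of the next result is that its constant cannot be improved by any method.

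**Corollary 4.1.** *Suppose that $\Theta\ne\emptyset$ and $\operatorname{dist}(x_0,\Theta)\le R$, where $R>0$. The sequence (1.4) for the family (4.2) converges strongly to $P_\Theta x_0$, and*

$$\min_{1\le k\le N}\rho(x_k)\le\frac{2R}{\sqrt N},\quad \forall N\ge1. \tag{4.3}$$

*If $H$ is infinite-dimensional, then for each $N$ no $N$-step algorithm guarantees a smaller bound on all such problems, even if it is randomized and the error is taken in expectation.*

*Proof.* The sets $C_n$ are closed, convex, and decreasing, and they contain $\Theta$. For $m\ge n$, the projection inequality gives

$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2,\qquad \|x_m-x_0\|\le\operatorname{dist}(x_0,\Theta).$$

Hence $\{x_n\}$ is a Cauchy sequence and $\sum_n\|x_{n+1}-x_n\|^2\le R^2$.

Since $x_{n+1}\in C_{n+1}$, the point $x_n$ and all its images lie in the ball with center $x_{n+1}$ and radius $\|x_{n+1}-x_n\|$. Thus $\sum_n\rho(x_n)^2\le4R^2$. This proves (4.3) and shows that the limit belongs to $\Theta$. The limit is within $\operatorname{dist}(x_0,\Theta)$ of $x_0$, so it is $P_\Theta x_0$.

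For optimality, take $C=H$ and let $F_j,\varphi_j,A,B,D,E$ vanish. Put $T_1=T_+$ and $T_i=T_-$ for $i\ge2$, and use Corollary 3.2 and Remark 3.6. □

### 4.2. Strong Convergence and the Usual Residual for Two Mappings

Let $T_1,T_2$ be an admissible pair, and put $T=(T_1+T_2)/2$. Halpern's iteration for $T$ is

$$y_0=x_0,\qquad y_n=\frac2{n+2}\,x_0+\frac n{n+2}\,Ty_{n-1}. \tag{4.4}$$

**Corollary 4.2.** *(i) Let $X$ be uniformly convex and uniformly smooth. Then $\{y_n\}$ converges strongly to a common fixed point, and*

$$r(y_n)\le8\,\omega_X\big(1/(n+3)\big).$$

*If $X$ is also self-similar, this worst-case rate is optimal up to an absolute constant.*

*(ii) Let $X$ be as in Corollary 3.2, with $2\le q<\infty$. For two mappings, the optimal worst-case value of the usual residual $r$ after $N$ steps is $(1+o(1))N^{-1/q}$, for both deterministic and randomized algorithms.*

*Proof.* We first recall the estimate of [6], which holds in every norm. For a common fixed point $p$ with $\|x_0-p\|\le1$, we have $\|y_n-p\|\le1$ and $\|x_0-Ty_n\|\le2$. Therefore $\|y_1-y_0\|\le2/3$ and

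$$\|y_{n+1}-y_n\|\le\frac{n+1}{n+3}\|y_n-y_{n-1}\|+\frac4{(n+2)(n+3)}.$$

By induction, $\|y_{n+1}-y_n\|\le4/(n+3)$. Since also $\|y_{n+1}-Ty_n\|\le4/(n+3)$, we get

$$\|y_n-Ty_n\|\le\frac8{n+3}. \tag{4.5}$$

We will also use the inequality

$$r(x)\le\|x-Tx\|+\tfrac12\|T_1x-T_2x\|. \tag{4.6}$$

For (i), apply Lemma 2.1 to $(T_1y_n-p)/8$ and $(T_2y_n-p)/8$, with $d=\|y_n-p\|/8$. By (4.5), it gives

$$\|T_1y_n-T_2y_n\|\le8\,\omega_X\big(1/(n+3)\big).$$

The stated rate follows from (4.5), (4.6), and $\omega_X(s)\ge2s$.

In a uniformly smooth space, Halpern's iteration converges strongly to a fixed point whenever one exists and the parameters tend to zero, have divergent sum, and have bounded variation [24]. These conditions hold in (4.4). Since $r(y_n)\to0$, the limit is a common fixed point. Optimality follows from (1.6) and $r\ge\rho/2$.

For (ii), the lower bound follows from (3.16) and $r\ge\rho/2$. For the upper bound, take $N$ large and put $m=\lceil N^{3/4}\rceil$. Use $m$ steps to compute $w_1=y_m$, and use the remaining steps for $w_{k+1}=Tw_k$.

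Nonexpansiveness and (4.5) give $\|w_k-Tw_k\|\le8/(m+3)$. By Lemma 2.2,

$$\big\|\tfrac12(T_1w_k-T_2w_k)\big\|^q\le\|w_k-p\|^q-\|w_{k+1}-p\|^q.$$

Summing and using (4.6), we find $k\le N-m$ with

$$r(w_k)\le\frac8{m+3}+(N-m)^{-1/q}=(1+o(1))N^{-1/q}. \qquad\square$$

### 4.3. The Maximum Norm

For one nonexpansive self-mapping of the cube in $\ell_\infty^d$, Chen, Li, and Yannakakis [25] find a point of residual at most $\varepsilon$ with a number of evaluations polynomial in $d$ and $\log(1/\varepsilon)$. For two mappings, a simple form of the separation in (3.8) forces an exponential search.

**Proposition 4.3.** *Let $X=\mathbb R\oplus_\infty Y$, $C=X$, and $x_0=0$. Suppose that $B_Y$ contains $m$ points at mutual distances at least $2\varepsilon>0$. For every randomized $N$-step algorithm there is an admissible pair such that, with probability at least $1-N/m$, we have $\rho(x_k)\ge2\varepsilon$ and $r(x_k)\ge\varepsilon$ for all $k\le N$.*

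*Proof.* Choose $w$ uniformly among the $m$ points, and set

$$T_\pm(t,y)=\big(\pm\min\{\varepsilon,\|y-w\|\},\ y\big). \tag{4.7}$$

These mappings are nonexpansive and fix $(0,w)$. Unless $\|y-w\|<\varepsilon$, the answers are $(\pm\varepsilon,y)$, which are $2\varepsilon$ apart and do not depend on $w$.

Fix the seed and simulate the algorithm with these answers. The $Y$-component of each query is at distance less than $\varepsilon$ from at most one of the $m$ points. Hence the simulation is the true run for at least $m-N$ choices of $w$. Averaging over the seed completes the proof. □

In $\ell_\infty^d$, with $d\ge2$ and $0<\varepsilon\le1$, a grid gives $m\ge\varepsilon^{-(d-1)}$, and the mappings (4.7) preserve the unit cube. Thus finding a point with $r(x)<\varepsilon$ with probability at least $1/2$ requires at least $\frac12\varepsilon^{-(d-1)}$ evaluations.

Finally, every infinite-dimensional Banach space is isomorphic to $\mathbb R\oplus_\infty Y$, where $Y$ is a closed hyperplane. By Riesz's lemma, $B_Y$ contains infinitely many points at mutual distances at least one. Proposition 4.3 therefore gives an equivalent norm with $\mathcal R_N\ge1$ for all $N$. So the passage to a suitable equivalent norm in Corollary 3.5 cannot be omitted.
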